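\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\prox}{\mathrm{prox}_{\beta\|\cdot\|_0}}
\newcommand{\env}{\mathrm{env}_{\beta\|\cdot\|_0}}

\begin{document}

\title{\bf A Short Convergence Proof of a Fixed-Point Algorithm for Inverting Incomplete Fourier Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
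\maketitle

\begin{abstract}
We give a short proof of the theorem of Wu and Xu that their fixed-point algorithm for inverting incomplete Fourier transforms converges to a local minimizer of an $\ell_0$ regularization model. The usual proofs for such algorithms show that the support of the iterates settles, and then carry out a second convergence analysis for a convex problem on that support. We show that the second analysis is unnecessary. Once the support has settled, the differences of successive iterates obey a linear recurrence. They are already known to tend to zero, so they decay geometrically. The proof is self-contained and uses no nonexpansive operators, eigenvalues, a priori bound on the iterates, or prior existence of a minimizer. It holds for every matrix and all positive parameters, and it gives a linear rate.
\end{abstract}

\section{Introduction}

This note is concerned with the convergence of an algorithm for recovering a signal from part of its Fourier transform. Wu and Xu \cite{WX} regularized this problem by the Moreau envelope of the $\ell_0$ norm, with index $\beta$ and weight $\gamma$, and solved it by a fixed-point iteration. Their main result \cite[Theorem 6]{WX} makes three assertions for $0<\beta/\gamma<(\sqrt5-1)/2$. The iterates converge to a local minimizer of a two-variable form of the model. The objective values converge to the value at the limit. The limit also gives a local minimizer of the envelope model, provided that none of its components lies exactly at the threshold.

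Results of this type are usually proved in two stages. In the first stage, a descent inequality shows that the steps tend to zero, which forces the support to become constant. In the second stage, one proves or quotes a convergence theorem for a convex problem on that support. For iterative hard thresholding, Blumensath and Davies \cite{BD} appealed to convergence of the Landweber iteration, and Lu \cite{Lu} to convergence of the projected gradient method. The same plan underlies \cite{SXZ,FXY} and the proof in \cite{WX}, whose second stage uses averaged nonexpansive operators. The algorithm of \cite{WX} can be rewritten as iterative hard thresholding by eliminating one variable, as in \cite{SR3}. Combining this reduction with \cite{BD} or \cite{Lu} is the shortest earlier route to the theorem that we know. The alternative approach through the Kurdyka--{\L}ojasiewicz inequality \cite{ABS} relies on semi-algebraic geometry and assumes that the iterates are bounded.

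Our purpose is to remove the second stage. We keep the first stage, which is due to the authors cited above, and use its conclusion twice. Because the steps tend to zero, the support settles, and the steps then satisfy a linear recurrence. Again because they tend to zero, this recurrence makes them summable. No information about the matrix of the recurrence is needed, and the convex problem is never introduced. The rest of the proof comes from one expansion of the objective function, which gives both descent and local minimality.

The note has five sections. Section \ref{sec:model} recalls the models and the algorithm. Section \ref{sec:local} shows that fixed points are local minimizers. In Section \ref{sec:conv} we prove the convergence theorem and compare the proof with earlier ones. Section \ref{sec:end} contains our conclusions.

\section{The Regularization Model and the Fixed-Point Algorithm}\label{sec:model}

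In this section, we recall the setting of \cite{WX}.

Let $\bK$ be a $d\times N$ matrix, $\br$ a vector of length $d$, and $\beta,\gamma>0$. For $\bx\in\R^N$, we write $N(\bx):=\{j:x_j\ne0\}$ and $\|\bx\|_0:=\sum_j|x_j|_0$, where $|t|_0:=1$ for $t\neq0$ and $|0|_0:=0$. The two models minimize, over $\bx,\by\in\R^N$, the functions
\begin{align}
F(\bx,\by)&:=\frac12\|\bK\by-\br\|_2^2+\frac{\gamma}{2\beta}\|\bx-\by\|_2^2+\gamma\|\bx\|_0,\label{F}\\
Q(\by)&:=\frac12\|\bK\by-\br\|_2^2+\gamma\,\env(\by).\label{Q}
\end{align}
Here $\env(\by)$ is the minimum of $\frac1{2\beta}\|\bx-\by\|_2^2+\|\bx\|_0$ over $\bx$, and $\prox(\by)$ denotes the set of minimizers. Thus, by definition,
\begin{equation}\label{QF}
Q(\by)=F(\bx,\by)\le F(\bz,\by)\quad\text{for all }\bx\in\prox(\by),\ \bz\in\R^N.
\end{equation}

Set $\theta:=\sqrt{2\beta}$. The function $t\mapsto(t-y_j)^2/\theta^2+|t|_0$ equals $y_j^2/\theta^2$ at $t=0$. For $t\neq0$ it is at least $1$, with equality exactly when $t=y_j$. Hence $\bx\in\prox(\by)$ if and only if, for each $j$,
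\begin{equation}\label{hard}
\bigl(x_j=y_j\ \text{ and }\ |y_j|\ge\theta\bigr)\qquad\text{or}\qquad\bigl(x_j=0\ \text{ and }\ |y_j|\le\theta\bigr).
\end{equation}
In particular, the nonzero components of $\bx$ have modulus at least $\theta$. For $\bx\in\prox(\by)$ and $\bx'\in\prox(\by')$, it follows that
\begin{equation}\label{gap}
\|\bx-\bx'\|_2<\theta\quad\Longrightarrow\quad N(\bx)=N(\bx').
\end{equation}

The algorithm of \cite{WX} starts from any $(\bx^0,\by^0)$ and generates a sequence in $\R^N\times\R^N$ by
\begin{equation}\label{alg}
\left\{\begin{array}{l}
\bx^{k+1}\in\prox(\by^k),\\[2pt]
\by^{k+1}=\bx^{k+1}-\frac\beta\gamma\bK^*(\bK\by^{k+1}-\br).
\end{array}\right.
\end{equation}
In \cite{WX}, $\bK$ is a complex matrix built from a partial Fourier transform and a tight framelet. We use no property of $\bK$, so we may assume that $\bK$ and $\br$ are real. Indeed, stacking their real and imaginary parts leaves $F$ and $Q$ unchanged and replaces $\bK^*(\bK\by-\br)$ by its real part. A real sequence satisfying \eqref{alg} therefore still satisfies it after the stacking.

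The second equation of \eqref{alg} may be written as
\begin{equation}\label{lin}
\bx^{k+1}=\bA\by^{k+1}-\bb,\qquad\text{where}\quad \bA:=\bI+\frac\beta\gamma\bK^*\bK,\quad\bb:=\frac\beta\gamma\bK^*\br.
\end{equation}
The matrix $\bA$ is invertible because $\langle\bA\bv,\bv\rangle\ge\|\bv\|_2^2$ for all $\bv$.

\section{Fixed Points and Local Minimizers}\label{sec:local}

In this section, we expand $F$ about a pair that satisfies the linear equation of the algorithm, and deduce that fixed points are local minimizers.

\begin{lemma}\label{lem:expand}
If $\bx=\bA\by-\bb$, then for all $\bu,\bv\in\R^N$,
\begin{equation}\label{expand}
F(\bx+\bu,\by+\bv)-F(\bx,\by)\ge\frac{\gamma}{2\beta}\|\bu-\bv\|_2^2
+\gamma\sum_{j=1}^N\left(|x_j+u_j|_0-|x_j|_0+\frac{(x_j-y_j)u_j}{\beta}\right).
\end{equation}
\end{lemma}
\begin{proof}
The hypothesis says that $\bK^*(\bK\by-\br)=\frac\gamma\beta(\bx-\by)$. When the two squares in \eqref{F} are expanded, the linear terms therefore add up to
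\[
\langle\bK^*(\bK\by-\br),\bv\rangle+\frac\gamma\beta\langle\bx-\by,\bu-\bv\rangle=\frac\gamma\beta\langle\bx-\by,\bu\rangle.
\]
The quadratic terms are $\frac12\|\bK\bv\|_2^2$ and $\frac\gamma{2\beta}\|\bu-\bv\|_2^2$. Dropping the first gives \eqref{expand}.
\end{proof}

The next proposition corresponds to parts of Theorem 3 and Proposition 3 of \cite{WX}. We prove it directly, by a componentwise estimate of the kind used in \cite{BD}.

\begin{proposition}\label{pro:local}
If $\bx^\star\in\prox(\by^\star)$ and $\bx^\star=\bA\by^\star-\bb$, then
\begin{equation}\label{locmin}
F(\bx,\by)\ge F(\bx^\star,\by^\star)\quad\text{for all }\bx,\by\in\R^N\text{ with }\|\bx-\bx^\star\|_2\le\theta/2.
\end{equation}
If, in addition, $|y_j^\star|\ne\theta$ for all $j$, then $\by^\star$ is a local minimizer of $Q$.
\end{proposition}
\begin{proof}
We apply Lemma \ref{lem:expand} at $(\bx^\star,\by^\star)$ with $\bu:=\bx-\bx^\star$ and $\bv:=\by-\by^\star$, and check that every summand is nonnegative. In the first case of \eqref{hard}, $x_j^\star=y_j^\star$ and both $x_j^\star$ and $x_j^\star+u_j$ are nonzero, so the summand is $0$. In the second case, the summand is $|u_j|_0-y_j^\star u_j/\beta$. This is $0$ if $u_j=0$, and at least $1-\theta^2/(2\beta)=0$ otherwise. This proves \eqref{locmin}.

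Now suppose that no $|y_j^\star|$ equals $\theta$. Let $\by$ be so close to $\by^\star$ that $\|\by-\by^\star\|_2\le\theta/2$ and each $|y_j|$ lies strictly on the same side of $\theta$ as $|y_j^\star|$. Take $\bx\in\prox(\by)$. By \eqref{hard}, each $x_j-x_j^\star$ is either $y_j-y_j^\star$ or $0$, so $\|\bx-\bx^\star\|_2\le\theta/2$. Then \eqref{QF} and \eqref{locmin} give $Q(\by)=F(\bx,\by)\ge F(\bx^\star,\by^\star)=Q(\by^\star)$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

In this section, we prove that Algorithm \eqref{alg} converges to a fixed point. We need one standard fact of linear algebra. A related result for affine nonexpansive maps with a fixed point is \cite[Corollary 3.6]{BLM}. The form below assumes nothing about the matrix.

\begin{lemma}\label{lem:rec}
Let $\bT$ be an $N\times N$ matrix and $\{\bs^k\}\subset\R^N$. If $\bs^{k+1}=\bT\bs^k$ for all $k\ge V$ and $\bs^k\to\mathbf0$, then $\|\bs^k\|_2=O(q^k)$ for some $q\in(0,1)$.
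\end{lemma}
\begin{proof}
Let $U$ be the span of $\{\bs^k:k\ge V\}$. Finitely many of these vectors span $U$, and each satisfies $\bT^m\bs^k=\bs^{k+m}\to\mathbf0$ as $m\to\infty$. Hence the restriction of $\bT^m$ to $U$ has norm at most $\frac12$ for some $m\ge1$. Thus $\|\bs^{k+m}\|_2\le\frac12\|\bs^k\|_2$ for all $k\ge V$, and we may take $q:=2^{-1/m}$.
\end{proof}

The following theorem contains Theorem 6 of \cite{WX}.

\begin{theorem}\label{thm:main}
Let $\bK$, $\br$ and $\beta,\gamma>0$ be arbitrary, and let $\{(\bx^k,\by^k)\}\subset\R^N\times\R^N$ be any sequence generated by Algorithm \eqref{alg}. Then the following statements hold.
\begin{enumerate}
\item[(i)] The sequence converges to a local minimizer $(\bx^\star,\by^\star)$ of $F$, with error $O(q^k)$ for some $q\in(0,1)$.
\item[(ii)] The values $F(\bx^k,\by^k)$ converge to $F(\bx^\star,\by^\star)$.
\item[(iii)] If $|y_j^\star|\ne\sqrt{2\beta}$ for all $j\in N(\by^\star)$, then $\by^\star$ is a local minimizer of $Q$.
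\end{enumerate}
\end{theorem}
\begin{proof}
We first show that the steps $\bs^k:=\by^{k+1}-\by^k$ tend to zero. By \eqref{QF}, and by Lemma \ref{lem:expand} at $(\bx^{k+1},\by^{k+1})$ with $\bu:=\mathbf0$ and $\bv:=-\bs^k$,
\[
F(\bx^k,\by^k)\ge F(\bx^{k+1},\by^k)\ge F(\bx^{k+1},\by^{k+1})+\frac{\gamma}{2\beta}\|\bs^k\|_2^2.
\]
Since $F\ge0$, we obtain $\bs^k\to\mathbf0$.

We next show that the sequence converges. By \eqref{lin}, $\bx^{k+1}-\bx^k=\bA\bs^k$ for $k\ge1$, and this also tends to zero. By \eqref{gap}, there is a $V\ge1$ such that $N(\bx^k)=N(\bx^V)$ for all $k\ge V$. Let $\bP$ be the diagonal matrix that keeps the components in $N(\bx^V)$ and sets the others to zero. For $k\ge V$, \eqref{hard} gives $\bx^{k+1}=\bP\by^k$, and therefore
\[
\bA\bs^{k+1}=\bx^{k+2}-\bx^{k+1}=\bP\bs^k.
\]
Lemma \ref{lem:rec} with $\bT:=\bA^{-1}\bP$ yields $\|\bs^k\|_2=O(q^k)$. Summing the steps shows that $\by^k$ converges to some $\by^\star$ with error $O(q^k)$. By \eqref{lin}, $\bx^k$ converges at the same rate to $\bx^\star:=\bA\by^\star-\bb$.

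Finally, \eqref{hard} is a closed condition satisfied by every pair $(\bx^{k+1},\by^k)$, so $\bx^\star\in\prox(\by^\star)$. Proposition \ref{pro:local} now gives Items (i) and (iii), since $|y_j^\star|\neq\theta$ is automatic for $j\notin N(\by^\star)$. By \eqref{gap}, $\|\bx^k\|_0=\|\bx^\star\|_0$ for all large $k$. The other two terms of $F$ are continuous, and Item (ii) follows.
\end{proof}

We close this section by comparing this proof with the two earlier routes.

The proof in \cite{WX} obtains descent through an auxiliary function, which is the source of the bound $(\sqrt5-1)/2$. It then treats existence and characterization of minimizers on the final support (Proposition 4), computes the eigenvalues of $\bK^*\bK$ (Lemma 8), and shows that three operators and their composition are averaged (Lemmas 13--17). It quotes both the convergence theorem for averaged operators (Theorem 5) and the passage from the convex problem to local minimality (Theorem 1). None of these results is used above.

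The shorter route starts from the relation $\bK\bK^*=\bI$, which holds for the matrix of \cite{WX}. The second equation of \eqref{alg} then becomes
\[
\by^{k+1}=\bx^{k+1}-\frac{\beta}{\beta+\gamma}\bK^*(\bK\bx^{k+1}-\br),
\]
so $\{\bx^k\}_{k\geq1}$ is an iterative hard thresholding sequence with step size less than $1$. Convergence for all $\beta,\gamma>0$ can thus also be extracted from \cite{BD} or \cite[Theorem 3.3]{Lu}, and our contribution is the proof rather than the wider parameter range. That route needs descent, a constant support and local minimality, just as ours does. In addition, it needs the reduction, the transfer of the conclusions back to $F$, and a convergence theorem on the final support. In \cite[Theorem 2.2]{Lu}, this last theorem takes the existence of a minimizer, a three-point inequality, convergence of the values to the minimum, monotonicity of the distance to every minimizer, and a convergent subsequence. The classical analysis of the Landweber iteration takes a least squares solution and a singular value decomposition. Our proof replaces all of this additional work by Lemma \ref{lem:rec}.

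\section{Conclusions}\label{sec:end}

We have proved the convergence theorem of Wu and Xu from one expansion of the objective function and one fact about linear recurrences. The simplification comes from studying the differences of the iterates instead of their distance to a minimizer, whose existence then need not be known in advance. The proof places no condition on $\bK$ or on $\beta/\gamma$, allows any choice at ties in the thresholding step, and gives a linear rate. It does rely on the fidelity term being quadratic, so it does not replace the analyses of \cite{Lu,FXY} for general convex fidelity terms.

\end{document}
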